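\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newcommand{\MIN}{\mathrm{MIN}}
\newcommand{\MAX}{\mathrm{MAX}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Xmix}{X^{\mathrm{mix}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{The Price of Maximization Objectives: Tight Bounds for Approximating Multiobjective 0/1 Problems by Linear Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Helfrich, Herzel, Ruzika, and Thielen showed that scalarizations approximate multiobjective problems equally well no matter which objectives are minimized and which are maximized. They asked whether this is possible with scalarized problems that can be solved. We settle this question for 0/1 problems with a fixed number of nonnegative linear objectives whose single-objective version is solvable in polynomial time for weights of arbitrary sign.

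Let $r$ bound the number of elements of a feasible solution. Without maximization objectives, a constant quality is known to be achievable. We show that quality $O(\sqrt r)$ is achievable in polynomial time if exactly one of several objectives is maximized, and quality $O(r)$ if at least two are. On this class, both exponents are optimal unless $\mathsf{P}=\mathsf{NP}$. More generally, we determine all achievable trade-offs between the component-wise qualities and the computational effort: up to constants for oracle algorithms, and up to polylogarithmic factors for arbitrary algorithms under the Exponential Time Hypothesis.

We also determine how constant guarantees transfer between decompositions. If quality $\alpha$ is achievable for $m$ maximization objectives and every fixed number of minimization objectives, then every quality above $\alpha/(g-(g-1)\alpha^2)$ is achievable for $d>m$ maximization objectives, where $g=\lceil d/m\rceil$, provided that the denominator is positive. Unless $\mathsf{P}=\mathsf{NP}$, this formula is best possible, and when the denominator is negative, not even quality $r^{1-\varepsilon}$ follows.

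\medskip\noindent
\textbf{Keywords:} Multiobjective Optimization, Approximation, Scalarizations, Oracle Complexity, Hardness of Approximation
\end{abstract}

\section{Introduction}

A multiobjective optimization problem usually has far too many efficient solutions to list them. One therefore looks for an \emph{approximation set}: a small set of solutions in which every feasible solution is matched, objective by objective, up to a given factor. The most common way to obtain such a set is to reuse an algorithm for the single-objective problem. If all $p$ objectives are minimized, this works very well, since polynomially many weighted sums of the objectives give quality $p+\varepsilon$. If some objective is maximized, weighted sums give no guarantee.

\citet{HHRT} showed that this asymmetry disappears when the scalarization is adapted to the \emph{objective decomposition} $\Pi=(\MIN,\MAX)$, which lists the minimized and the maximized objectives. For example, the optimal solutions of the transformed weighted sums
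\begin{equation}\label{eq:transformed}
s_w(f(x))=\sum_{i\in\MIN}w_i f_i(x)+\sum_{i\in\MAX}\frac{w_i}{f_i(x)},\qquad w>0,
\end{equation}
form a $p$-approximation set for every $\Pi$. These functions are nonlinear, however, so an algorithm for the original single-objective problem does not apply to them. Helfrich et al.\ ask whether solvable scalarizations with an a priori guarantee exist in the presence of maximization objectives. They also propose to study component-wise guarantees.

This leads to three \emph{computational questions}. Which approximation quality does an efficient single-objective algorithm provide for a given decomposition? How can the qualities of the individual objectives be traded against each other and against the running time? And does an approximation algorithm for one decomposition yield one for another? We answer these questions for 0/1 problems with nonnegative linear objectives.

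\subsection{Related Work}

\citet{PY} obtain approximation schemes for linear combinatorial problems whose exact version is solvable in pseudopolynomial time. This is a much stronger requirement than solvability of the optimization version. Methods that only need weighted sums are given by \citet{GRSW}, \citet{HRTW}, and \citet{BRTV}. They apply to minimization, and the same articles show that they have no counterpart for maximization. These impossibility results concern weighted sums of the \emph{given} objectives. They do not say what is possible when every variable may receive an arbitrary weight, as it may for assignments, matroid bases, or totally unimodular programs. For particular structures such as matchings and matroids, Lagrangian methods give much stronger guarantees \citep{BBGS,GZ}.

Two earlier lower bounds are closest to ours. \citet{LOW} show that optimizing a nonlinear function of a few linear criteria can require exponentially many calls to a linear optimization oracle. \citet{Man} shows that maximum balanced biclique cannot be approximated within $n^{1-\varepsilon}$ if the Small Set Expansion Hypothesis holds and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Under these assumptions, two maximization objectives are thus hard already for independent sets in bipartite graphs. Neither result addresses the best quality for mixed decompositions. Guarantees can be transferred between different numbers of \emph{minimization} objectives by aggregation \citep{CG}. We are not aware of a corresponding result for the number of maximization objectives.

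Our proofs use several known ideas. Saving a logarithmic factor by partitioning the ground set goes back to \citet{Hal}. Hiding a random set from an oracle is used, for example, by \citet{SF}, who obtain bounds of order $\sqrt{n/\log n}$ for submodular problems. Replacing a hidden set by a codeword of a list-decodable code in order to obtain computational hardness is due to \citet{DV}; see \citet{DKS} for a different way of hiding satisfying assignments in a feasible set. We use the codes of \citet{PV} with the decoding argument of \citet{GUV}.

\subsection{Our Contribution}

We consider feasible sets over $n$ binary variables in which every solution has at most $r$ elements and over which linear functions with coefficients of arbitrary sign can be optimized exactly. Table~\ref{tab:main} shows the results when the same quality is required in all objectives. Decompositions with exactly one maximization objective form a class of their own, strictly between pure minimization and all remaining cases.

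\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
 & $|\MAX|=1$ & $|\MAX|\ge2$\\ \hline
achievable in polynomial time & $O(\sqrt r)$ & $O(r)$\\
not achievable unless $\mathsf P=\mathsf{NP}$ & $r^{1/2-\varepsilon}$ & $r^{1-\varepsilon}$\\
optimal for polynomially many oracle calls if $r=n$ & $\Theta(\sqrt{n/\log n})$ & $\Theta(n/\log n)$
\end{tabular}
\caption{Worst-case approximation qualities for a fixed number $p\ge2$ of nonnegative linear objectives (Corollary~\ref{cor:uniform}). For $\MAX=\emptyset$, quality $p+\varepsilon$ is known.}\label{tab:main}
\end{table}

These bounds are special cases of one criterion. To a vector $\alpha$ of component-wise qualities, we assign the number
\begin{equation}\label{eq:level}
\Lambda_\Pi(\alpha)\coloneqq\min\Big(\big\{\alpha_i\alpha_j \mid i\in\MAX,\ j\in\MIN\big\}\cup\big\{\max\{\alpha_i,\alpha_j\}\mid i,j\in\MAX,\ i\ne j\big\}\Big),
\end{equation}
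where $\min\emptyset=\infty$. Up to constant factors, quality $\alpha$ is achievable with $(2n/r)^{O(u)}$ oracle calls, times a polynomial, when $\Lambda_\Pi(\alpha)\ge r/u$ (Theorem~\ref{thm:alg}). It requires $(2n/r)^{\Omega(u)}$ calls when $\Lambda_\Pi(\alpha)\le r/u$ (Theorem~\ref{thm:oracle}). The lower bound is not an artifact of the oracle model. We construct one explicit problem with a polynomial-time single-objective algorithm for which the same trade-off holds against all algorithms, up to a factor $r^\varepsilon$ for polynomial time if $\mathsf P\ne\mathsf{NP}$, and up to polylogarithmic factors under the Exponential Time Hypothesis (Theorem~\ref{thm:hard}). In particular, we obtain the approximation threshold of the scalarization~\eqref{eq:transformed}.

Finally, we prove a computational counterpart of the transformation theorem of \citet{HHRT}. Theorem~\ref{thm:transfer} gives the exact function by which a constant guarantee deteriorates when the number of maximization objectives grows. For instance, suppose that one maximization objective can be handled together with any fixed number of minimization objectives. A quality below $\sqrt2$ then implies a constant quality for two maximization objectives. A quality above $\sqrt2$ does not even imply quality $r^{1-\varepsilon}$ unless $\mathsf P=\mathsf{NP}$.

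\section{Preliminaries}

The number $p$ of objectives is a fixed constant, and logarithms are to base two. We identify 0/1 vectors with subsets of a ground set $E$ of $n$ elements and write $w(x)\coloneqq\sum_{e\in x}w(e)$.

\begin{definition}\label{def:problem}
A \emph{0/1 problem} $\cP$ is a family of encoded nonempty feasible sets $X\subseteq 2^E$, each given together with an integer $1\le r\le n$ such that $|x|\le r$ for all $x\in X$. It is \emph{linearly solvable} if, given $X$ and $w\in\mathbb{Q}^E$, a solution $x\in X$ maximizing $w(x)$ can be computed in polynomial time.

Let $\Pi=(\MIN,\MAX)$ be a partition of $\{1,\dots,p\}$. An \emph{instance $I$ of $\cP$ of type $\Pi$} consists of a feasible set of $\cP$ and objective functions
\[
f_i(x)=b_i+a_i(x),\qquad b_i\in\mathbb{Z}_{>0},\quad a_i\in\mathbb{Z}^E_{\ge0},\qquad i=1,\dots,p,
\]
where $f_i$ is minimized for $i\in\MIN$ and maximized for $i\in\MAX$. Its encoding length is denoted by $|I|\ge n$.
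\end{definition}

The constants $b_i$ keep all objective values positive. One may always take $r=n$.

\begin{definition}
Let $\alpha\in[1,\infty)^p$. A solution $x$ \emph{$\alpha$-approximates} a solution $z$ if $f_i(x)\le\alpha_if_i(z)$ for all $i\in\MIN$ and $f_i(x)\ge f_i(z)/\alpha_i$ for all $i\in\MAX$. A subset of $X$ is an \emph{$\alpha$-approximation set} if each $z\in X$ is $\alpha$-approximated by one of its members. A scalar $\alpha$ stands for the vector $(\alpha,\dots,\alpha)$.
\end{definition}

\begin{example}\label{ex:level}
Let $\alpha$ be a scalar and $p\ge2$. Then $\Lambda_\Pi(\alpha)$ equals $\infty$ if $\MAX=\emptyset$, equals $\alpha^2$ if $|\MAX|=1$, and equals $\alpha$ if $|\MAX|\ge2$.
\end{example}

An \emph{oracle algorithm} knows $E$, $r$, and the objectives, but accesses $X$ only by submitting vectors $w\in\mathbb{Q}^E$ and receiving a maximizer of $w$ over $X$. The \emph{Exponential Time Hypothesis} (ETH) of \citet{IP} implies that satisfiability of 3-CNF formulas with $N$ variables cannot be decided in time $2^{o(N)}$. By \emph{guessing} a quantity, we mean trying all its possible values and collecting all solutions found.

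\section{Approximation by Restricted Weighted Sums}\label{sec:alg}

Consider one profit and one cost. Maximizing a weighted difference of the two gives a solution with a good ratio, but its profit and its cost may both be far too large. We prevent this by counting profit only on a subset $R$ of the elements. The target solution must collect enough profit in $R$, while no solution may collect much more. In this section, $u$ is an integer with $1\le u\le r$.

\begin{lemma}\label{lem:chunks}
Let $\sigma,\mu\ge1$ be rational, and let $J$ be a set with at most $\mu\sigma u$ elements. One can list at most $2\sigma(2\mathrm{e}\mu)^u$ subsets of $J$ such that every $Z\subseteq J$ with $|Z|\le\sigma u$ is a disjoint union of at most $3\sigma$ of them.
\end{lemma}
\begin{proof}
Partition $J$ into $\lceil\sigma\rceil\le2\sigma$ groups of size at most $\lceil\mu u\rceil\le2\mu u$. For each group, list its subsets of size at most $u$, of which there are at most $(2\mathrm{e}\mu)^u$. Cutting the intersection of $Z$ with each group into pieces of size $u$ and one smaller remainder gives at most $|Z|/u+\lceil\sigma\rceil\le3\sigma$ pieces.
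\end{proof}

The next lemma provides the candidates for $R$.

\begin{lemma}\label{lem:window}
Let $a\in\mathbb{Z}^E_{\ge0}$, and let $\sigma,\beta\ge1$ be rational with $\sigma\beta=r/u$. In time $(2n/r)^{O(u)}$ times a polynomial, one can list a family $\mathcal R$ of subsets of $E$ with the following property. For each $z\in X$ with $a(z)>0$, some $R\in\mathcal R$ satisfies
\[
a(z\cap R)\ge\frac{a(z)}{6\sigma}\qquad\text{and}\qquad a(x\cap R)\le4\beta\cdot a(z\cap R)\quad\text{for all }x\in X.
\]
\end{lemma}
\begin{proof}
Guess the power of two $T$ with $T/2<a(z)\le T$. Call $e\in E$ \emph{light} if $a(e)\le T/(\sigma u)$, and \emph{heavy} if $T/(\sigma u)<a(e)\le T$. Every element of $z$ is light or heavy.

First, we list the set $R_0$ of light elements. Every $x\in X$ satisfies $a(x\cap R_0)\le rT/(\sigma u)=\beta T$. Hence, if $a(z\cap R_0)\ge a(z)/2>T/4$, then $R_0$ is as required.

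Otherwise, the heavy elements of $z$ have weight at least $a(z)/2$, and there are at most $\sigma u$ of them. Partition the heavy elements of $E$ into at most $\lceil\log(\sigma u)\rceil\le\sigma u$ classes such that weights within a class differ by a factor of at most two. Cut each class into \emph{bundles} of $\lceil\beta\rceil\le2\beta$ elements, allowing one smaller bundle per class. The number of bundles is at most
\[
\frac n\beta+\sigma u\le\frac{2n}{r}\cdot\sigma u .
\]
Apply Lemma~\ref{lem:chunks} with $\mu=2n/r$ to the set $J$ of bundles. For each listed set of bundles, add the union of these bundles to $\mathcal R$.

Let $Z$ be the set of bundles that meet $z$, so $|Z|\le\sigma u$. One of the at most $3\sigma$ pieces of $Z$ has a union $R$ with $a(z\cap R)\ge a(z)/(6\sigma)$. Each bundle in this piece contains some $e\in z$ and has weight at most $2\beta\cdot2a(e)$. Thus, $a(R)\le4\beta\cdot a(z\cap R)$.
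\end{proof}

\begin{theorem}\label{thm:alg}
Let $\Pi$ be an objective decomposition, and let $\alpha\in[1,\infty)^p$ be rational with $\Lambda_\Pi(\alpha)\ge r/u$. A deterministic oracle algorithm computes a $(32p\cdot\alpha)$-approximation set in each instance $I$ of type $\Pi$, using $(2n/r)^{O(u)}|I|^{O(1)}$ time and oracle calls.
\end{theorem}
\begin{proof}
Set $\lambda\coloneqq r/u$ and fix $z\in X$. We describe guesses for which a single oracle call returns a solution that approximates $z$.

For $j\in\MIN$, guess the power of two $T_j$ with $f_j(z)\le T_j<2f_j(z)$, and define $\ell(x)\coloneqq\frac1p\sum_{j\in\MIN}f_j(x)/T_j$. Then $\ell\ge0$, $\ell(z)\le1$, and
\begin{equation}\label{eq:cost}
f_j(x)\le2p\cdot\ell(x)\cdot f_j(z)\qquad\text{for all }x\in X,\ j\in\MIN .
\end{equation}

Next, apply Lemma~\ref{lem:chunks} with $J=E$, $\sigma=\lambda$, and $\mu=n/r$. For each $i\in\MAX$ with $\alpha_i\ge\lambda$, guess a listed set $C_i\subseteq z$ with $a_i(C_i)\ge a_i(z)/(3\lambda)$. Let $C$ be the union of these sets. Every $x\supseteq C$ satisfies $f_i(x)\ge f_i(z)/(3\alpha_i)$ for all such $i$. We can optimize a linear function over $\{x\in X\mid x\supseteq C\}$ with one oracle call by giving each element of $C$ a bonus that exceeds the sum of the absolute values of the coefficients.

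By \eqref{eq:level}, at most one index $i\in\MAX$ has $\alpha_i<\lambda$. If there is none, or if $a_i(z)=0$ for this index, we minimize $\ell$ subject to $x\supseteq C$, and \eqref{eq:cost} completes the argument.

Otherwise, set $\beta\coloneqq\lambda/\alpha_i$. By \eqref{eq:level}, we have $\alpha_j\ge\beta$ for all $j\in\MIN$. Guess a set $R$ as in Lemma~\ref{lem:window} for $a=a_i$ and $\sigma=\alpha_i$, and guess the power of two $S$ with $S\le a_i(z\cap R)<2S$. Let $x$ be optimal for
\[
\min\Big\{\ell(x)-\frac2S\,a_i(x\cap R)\ \Big|\ x\in X,\ x\supseteq C\Big\}.
\]
The solution $z$ is feasible for this problem and has value at most $-1$. Therefore,
\[
1+\ell(x)\le\frac2S\,a_i(x\cap R)\le\frac2S\cdot4\beta\cdot a_i(z\cap R)\le16\beta .
\]
By \eqref{eq:cost}, this gives $f_j(x)\le32p\,\alpha_jf_j(z)$ for all $j\in\MIN$. The first inequality also gives
\[
a_i(x)\ge S/2\ge a_i(z\cap R)/4\ge a_i(z)/(24\alpha_i),
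\]
so $f_i(x)\ge f_i(z)/(24\alpha_i)$.

We have guessed $O(p)$ powers of two, each with polynomially many possible values, and $O(p)$ sets, each from a family of size $(2n/r)^{O(u)}|I|^{O(1)}$. This proves the bound on the effort.
\end{proof}

All oracle calls of this algorithm can be written down before any of them is answered. They differ from a scalarization in the sense of \citet{HHRT} in that weights are attached to individual variables rather than to whole objectives.

\section{Tightness Results}\label{sec:lower}

We first describe simple feasible sets in which an additional, much better solution is invisible to most linear functions. Choosing this solution at random gives the oracle lower bound. Choosing it as a codeword gives computational hardness.

\subsection{Hiding a Solution}

Let $t\ge1$, $B\ge2$, and $q>2t$ be integers with $q$ even, and let $U$ be a set with $|U|\ge Bq$. Given $w\in\mathbb{Q}^U$, sort $U$ by nonincreasing weight, breaking ties by a fixed order. For $k\le q$, let $R_k(w)$ consist of the first $Bk$ elements.

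\begin{definition}
The vector $w$ \emph{exposes} a $q$-element set $c\subseteq U$ if $|c\cap R_k(w)|\ge k$ for some $k$ with $t<k\le q$.
\end{definition}

The weight of a set that is not exposed is bounded by an average of the weights of a small set and a large set:

\begin{lemma}\label{lem:average}
Suppose that $w$ does not expose $c$. Then the inequality
\begin{equation}\label{eq:average}
w(c)\le\Big(1-\frac1B\Big)w(y)+\frac1B\,w(y')
\end{equation}
holds
\begin{enumerate}
\item for some $y,y'\subseteq U$ with $|y|\le t$ and $|y'|\le Bq$, and
\item for some $y,y'\subseteq U$ with $|y|\le q$ and $Bq/2\le|y'|\le Bq$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $R_k=R_k(w)$, and let $e_1,\dots,e_q$ be the elements of $c$ in sorted order.

For Statement~1, let $y$ consist of the first $t$ elements of $U$, and let $y'\coloneqq y\cup(R_q\setminus R_t)$. Clearly, $w(\{e_1,\dots,e_t\})\le w(y)$. For $k>t$, we have $e_k\notin R_k$, so $w(e_k)\le w(R_k\setminus R_{k-1})/B$. Summing up gives $w(c)\le w(y)+w(R_q\setminus R_t)/B$, which is \eqref{eq:average}.

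For Statement~2, let $y\coloneqq\{e\in c\mid w(e)>0\}$ and $y'\coloneqq y\cup R_{q/2}$. Then $Bq/2\le|y'|\le Bq/2+q\le Bq$. Let $\omega$ be the minimum of zero and the smallest weight in $R_{q/2}$, so $w(y')\ge w(y)+\omega Bq/2$. Since $q/2>t$, more than $q/2$ elements of $c$ lie outside $R_{q/2}$. If $\omega<0$, each of them has weight at most $\omega$. Hence $w(c)\le w(y)+\omega q/2$, which also holds if $\omega=0$. The two inequalities imply \eqref{eq:average}.
\end{proof}

Let the ground set consist of $d\ge2$ disjoint copies of $U$, called \emph{parts}, and write solutions as $x=(x_1,\dots,x_d)$ with $x_\nu\subseteq U$. We use two kinds of \emph{background sets}. For $d=2$, let
\[
\Xmix\coloneqq\big\{x\ \big|\ |x_1|\le t,\ |x_2|\le q\big\}\cup\big\{x\ \big|\ |x_1|\le Bq,\ Bq/2\le|x_2|\le Bq\big\}.
\]
For $B=2$, any $d\ge2$, and any integer $\tau\ge t$, let
\[
X^{d,\tau}\coloneqq\big\{x\ \big|\ |x_\nu|\le2q\text{ for all }\nu,\text{ and }|x_\nu|\le\tau\text{ for some }\nu\big\}.
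\]
A linear function can be optimized over a background set by sorting each part. For a $q$-element set $c\subseteq U$, we call $z^c\coloneqq(c,\dots,c)$ a \emph{planted solution}. All background and planted solutions have at most $dBq$ elements.

\begin{lemma}\label{lem:hidden}
Let $w=(w_1,\dots,w_d)$. If neither $w_1$ nor $w_2$ exposes $c$, then each background set contains a solution $x$ with $w(x)\ge w(z^c)$.
\end{lemma}
\begin{proof}
For $\Xmix$, apply Statement~1 of Lemma~\ref{lem:average} to $w_1$ and Statement~2 to $w_2$. This yields solutions $(y_1,y_2)$ and $(y'_1,y'_2)$ in $\Xmix$, and $w(z^c)$ is at most a convex combination of their weights. For $X^{d,\tau}$, apply Statement~1 to both $w_1$ and $w_2$. Then $w(z^c)$ is at most the average weight of $(y_1,y'_2,c,\dots,c)$ and $(y'_1,y_2,c,\dots,c)$, and both of these lie in $X^{d,\tau}$.
\end{proof}

On the other hand, the background does not approximate the planted solutions:

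\begin{lemma}\label{lem:gap}
Let $\Lambda\coloneqq\Lambda_\Pi(\alpha)<\infty$ and $t\ge1$. There are an integer $B\ge2$, a power of two $q>2t$ with $Bq\le20\Lambda t$, a background set $X_0\in\{\Xmix,X^{2,t}\}$, and objectives of type $\Pi$ such that no solution in $X_0$ $\alpha$-approximates a planted solution. The choice of $B$, $q$, and the kind of background does not depend on $U$.
\end{lemma}
\begin{proof}
Let the minimum in \eqref{eq:level} be attained by the indices $i\in\MAX$ and $j$. Set $f_i(x)\coloneqq1+|x_1|$ and $f_j(x)\coloneqq1+|x_2|$, and let all other objectives be constant.

If $j\in\MAX$, take $X_0=X^{2,t}$, $B=2$, and the power of two $q\in(2\Lambda t,4\Lambda t]$. Each background solution is worse than a planted one in $f_i$ or in $f_j$ by a factor of at least $(1+q)/(1+t)>\Lambda=\max\{\alpha_i,\alpha_j\}$.

If $j\in\MIN$, take $X_0=\Xmix$, $B=\lfloor4\alpha_j\rfloor+1\le5\alpha_j$, and the power of two $q\in(2\alpha_it,4\alpha_it]$. A background solution with $|x_1|\le t$ is worse in $f_i$ by a factor of at least $(1+q)/(1+t)>\alpha_i$. Every other background solution is worse in $f_j$ by a factor of at least $(1+Bq/2)/(1+q)\ge B/4>\alpha_j$.
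\end{proof}

\subsection{Oracle Algorithms}

\begin{theorem}\label{thm:oracle}
Let $u\le r\le n$ be positive integers with $\Lambda_\Pi(\alpha)\le r/(400u)$. Consider a randomized oracle algorithm that, in each instance of type $\Pi$ with parameters $n$ and $r$, makes at most $Q$ calls and returns an $\alpha$-approximation set with probability at least $1/2$. Then $Q\ge\frac14(2n/r)^u-1$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:gap} with $t=u$, so that $Bq\le r/20$. Let $|U|=\lfloor n/2\rfloor\ge n/3$; if $n$ is odd, one element of $E$ remains unused. Choose the $q$-element set $c\subseteq U$ uniformly at random, and let $X\coloneqq X_0\cup\{z^c\}$. Every $\alpha$-approximation set contains $z^c$. For each $w$, fix a maximizer over $X_0$, and let the oracle return it whenever it is also optimal over $X$.

Set $\rho\coloneqq\mathrm{e}Bq/|U|\le r/(2n)\le1/2$. A fixed vector in $\mathbb{Q}^U$ exposes $c$ with probability at most
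\[
\sum_{k=u+1}^{q}\binom qk\Big(\frac{Bk}{|U|}\Big)^k\le\sum_{k>u}\rho^k\le\rho^u .
\]
Fix the random bits of the algorithm and run it with the oracle of $X_0$, stopping it if it attempts more than $Q$ calls. This run does not depend on $c$. By Lemma~\ref{lem:hidden}, the run on $X$ is identical except with probability at most $2Q\rho^u$. The output of the fixed run is correct for at most one set $c$, since $z^c$ must be its only member outside $X_0$. This set is chosen with probability at most $(q/|U|)^q\le\rho^u$. Thus, $1/2\le(2Q+1)\rho^u$, and the claim follows.
\end{proof}

\subsection{Arbitrary Algorithms}\label{sec:white}

We now plant the satisfying assignments of a formula. For the resulting problem to be linearly solvable, we must be able to find all planted solutions that a given weight vector exposes.

Let $N\ge1$, $D\ge1$, $h\ge2$, and $B\ge2$ be integers, and let $q$ be a power of two such that
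\begin{equation}\label{eq:parameters}
t\coloneqq2NDh<q/2\qquad\text{and}\qquad h^D>2B .
\end{equation}
Set $U\coloneqq\F_q^{D+1}$, and note that $|U|\ge h^Dq\ge Bq$. Let $G\in\F_q[Y]$ be irreducible of degree $N$. The field and the polynomial $G$ can be constructed deterministically in polynomial time \citep{Sho}. For $P\in\F_q[Y]$ of degree less than $N$, define $P_j\coloneqq P^{h^j}\bmod G$ and
\[
c(P)\coloneqq\big\{(y,P_0(y),\dots,P_{D-1}(y))\ \big|\ y\in\F_q\big\}\subseteq U .
\]
These $q$-element sets are the graphs of the codewords of \citet{PV}. The following decoding property is standard, and Appendix~\ref{app} verifies it for our parameters.

\begin{lemma}\label{lem:decode}
Given an integer $k$ with $t<k\le q$ and a set $R\subseteq U$ with $|R|\le Bk$, all polynomials $P$ of degree less than $N$ with $|c(P)\cap R|\ge k$ can be listed deterministically in time $|U|^{O(1)}$.
\end{lemma}

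Let $\varphi$ be a 3-CNF formula with $N$ variables. We read $P$ as the assignment in which a variable is true if and only if the corresponding coefficient of $P$ is nonzero. For a background set $X_0$, define
\[
X_\varphi\coloneqq X_0\cup\big\{z^{c(P)}\ \big|\ P\text{ satisfies }\varphi\big\}.
\]
This set is encoded by $\varphi$, the parameters, and a list of its $n=dq^{D+1}$ elements.

\begin{proposition}\label{prop:solvable}
Linear optimization over $X_\varphi$ and the membership test for $X_\varphi$ take polynomial time.
\end{proposition}
\begin{proof}
Given $w$, apply Lemma~\ref{lem:decode} to $R_k(w_1)$ and $R_k(w_2)$ for all $t<k\le q$. This lists all $P$ for which $c(P)$ is exposed by $w_1$ or $w_2$. Keep those that satisfy $\varphi$, and compare their planted solutions with an optimal background solution. By Lemma~\ref{lem:hidden}, the best of these candidates is optimal over $X_\varphi$. A set $x$ is feasible if and only if it is returned for the weights that are $1$ on $x$ and $-1$ elsewhere.
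\end{proof}

Let $\cP^*$ be the 0/1 problem that consists of all sets $X_\varphi$ with background $\Xmix$ or $X^{2,t}$, together with any bound $r$ between $2Bq$ and $n$. It is linearly solvable.

\begin{theorem}\label{thm:hard}
Let $\Pi$ be an objective decomposition, and let $\alpha(r)\in[1,\infty)^p$ be rational and computable in time polynomial in $r$.
\begin{enumerate}
\item Let $\varepsilon>0$, and suppose that $\Lambda_\Pi(\alpha(r))\le r^{1-\varepsilon}$ for all large $r$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm computes an $\alpha(r)$-approximation set in each instance of $\cP^*$ of type $\Pi$.
\item Let $\gamma\in[0,1)$ be rational, and suppose that $\Lambda_\Pi(\alpha(r))\le r^{1-\gamma}/\log^4r$ for all large $r$. Under ETH, no algorithm does so in time $|I|^{O(r^\gamma)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\varphi$ have $N$ variables, where $N$ is large. Below, we choose $h$ and $D$ such that $r\coloneqq h^D$ and $t=2NDh$ satisfy
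\begin{equation}\label{eq:room}
40\cdot\Lambda_\Pi(\alpha(r))\cdot t\le r .
\end{equation}
Lemma~\ref{lem:gap} then provides $B$, $q$, $X_0$, and objectives with $2Bq\le r$. In particular, \eqref{eq:parameters} holds, and $r\le n\le2r^{D+1}$. Thus, $X_\varphi$ with the bound $r$ belongs to $\cP^*$. By Lemma~\ref{lem:gap}, an $\alpha(r)$-approximation set contains a solution outside $X_0$ if and only if $\varphi$ is satisfiable.

For Statement~1, take $h=N$ and $D=\lceil4/\varepsilon\rceil$. Then $t\le2Dr^{\varepsilon/2}$, so \eqref{eq:room} holds for large $N$, and the instance has size polynomial in $N$.

For Statement~2, take $h=2$ and the smallest $D$ with $2^{\gamma D}D^{5/2}\ge N$. Then $D=\log r$, $N=\Theta(r^\gamma D^{5/2})$, and $t=O(r^\gamma D^{7/2})$, so \eqref{eq:room} holds for large $N$. Since $\log|I|=O(D^2)$, we would decide satisfiability in time $2^{O(r^\gamma D^2)}=2^{o(N)}$.
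\end{proof}

For comparison, Theorem~\ref{thm:alg} with $u=\lceil r^\gamma\rceil$ achieves every $\alpha$ with $\Lambda_\Pi(\alpha)\ge r^{1-\gamma}$, up to a constant factor, in time $|I|^{O(r^\gamma)}$. We obtain the bounds of Table~\ref{tab:main}:

\begin{corollary}\label{cor:uniform}
Let $p\ge2$ and $\MAX\ne\emptyset$. Set $\xi\coloneqq1/2$ if $|\MAX|=1$, and $\xi\coloneqq1$ otherwise.
\begin{enumerate}
\item For every linearly solvable 0/1 problem, $O(r^\xi)$-approximation sets for type $\Pi$ are computable in polynomial time. For $\cP^*$ and $0<\varepsilon<\xi$, quality $r^{\xi-\varepsilon}$ is not achievable in polynomial time unless $\mathsf P=\mathsf{NP}$.
\item The same two bounds hold for the approximation ratio of minimizing~\eqref{eq:transformed}, where $w$ is part of the input.
\item For $r=n$, the best quality that oracle algorithms achieve with polynomially many calls is $\Theta\big((n/\log n)^\xi\big)$.
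\end{enumerate}
\end{corollary}
\begin{proof}
By Example~\ref{ex:level}, we have $\Lambda_\Pi(\alpha)=\alpha^{1/\xi}$. Statement~1 follows from Theorem~\ref{thm:alg} with $u=1$ and from Theorem~\ref{thm:hard}.

For Statement~2, note that every $\alpha$-approximation set contains an $\alpha$-approximate minimizer of~\eqref{eq:transformed}. Conversely, given $z\in X$, guess powers of two $w_i$ such that each summand of $s_w(f(z))$ lies in $[1/2,1]$. At a $\delta$-approximate minimizer, each summand is at most $p\delta$, so this solution $2p\delta$-approximates $z$.

For Statement~3, use Theorem~\ref{thm:alg} with $u=\lceil\log n\rceil$. If $\alpha=o((n/\log n)^\xi)$, then Theorem~\ref{thm:oracle} applies with $u=\omega(\log n)$, and its instances have 0/1 coefficients.
\end{proof}

\section{Transforming Approximation Algorithms}\label{sec:transfer}

So far, we have assumed only a single-objective algorithm. We now ask what an approximation algorithm for one decomposition implies for another decomposition over the same feasible sets. We first note that the background sets themselves are easy.

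\begin{lemma}\label{lem:dp}
Fix $d$ and $\Pi$. Over a background set, a $(1+\eta)$-approximation set can be computed in time polynomial in $|I|$ and $1/\eta$ for each $\eta\in(0,1]$.
\end{lemma}
\begin{proof}
We use dynamic programming with trimming. Let $\delta\coloneqq1+\eta/(2n)$. The \emph{state} of a set $x$ consists of the numbers $|x_\nu|$ and $\lfloor\log_\delta f_i(x)\rfloor$, so there are polynomially many states. Start with the empty set and process the elements one at a time. Extend each stored set with and without the current element, and keep one set per state. The coefficients are nonnegative. By induction, every subset of the first $j$ elements is therefore matched by a stored set with the same part sizes and with all objective values within a factor $\delta^j$ in both directions. Finally, return the stored sets that are feasible. This suffices since feasibility depends only on the part sizes and $\delta^n\le1+\eta$.
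\end{proof}

It follows that mixed decompositions do not reduce to the two pure ones:

\begin{proposition}\label{prop:pure}
There is a linearly solvable 0/1 problem that has a fully polynomial-time approximation scheme for every decomposition with $\MAX=\emptyset$ or $\MIN=\emptyset$, but for which, unless $\mathsf P=\mathsf{NP}$, quality $r^{1/2-\varepsilon}$ is not achievable in polynomial time for one minimization and one maximization objective.
\end{proposition}
\begin{proof}
Take the sets of $\cP^*$ with background $\Xmix$. Each planted solution contains the background solution $\emptyset$ and is contained in a background solution. For a pure decomposition, it is thus $1$-approximated by the background, and Lemma~\ref{lem:dp} applies. For one objective of each kind, the proof of Theorem~\ref{thm:hard} uses only the background $\Xmix$.
\end{proof}

We turn to the number of maximization objectives.

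\begin{definition}
For a 0/1 problem $\cP$ and $m\ge1$, let $A_m(\cP)\in[1,\infty]$ be the infimum of all constants $\alpha$ such that, for every decomposition $\Pi$ with $|\MAX|\le m$, some polynomial-time algorithm computes an $\alpha$-approximation set in each instance of $\cP$ of type $\Pi$.
\end{definition}

Fix integers $1\le m<d$, and set
\[
g\coloneqq\Big\lceil\frac dm\Big\rceil,\qquad\theta\coloneqq\sqrt{\frac g{g-1}},\qquad F(\alpha)\coloneqq\frac{\alpha}{g-(g-1)\alpha^2}\quad\text{for }1\le\alpha<\theta .
\]

\begin{theorem}[Transformation Theorem for Approximation Algorithms]\label{thm:transfer}\leavevmode
\begin{enumerate}
\item Every 0/1 problem $\cP$ with $A_m(\cP)<\theta$ satisfies $A_d(\cP)\le F(A_m(\cP))$.
\item For each rational $\alpha\in(1,\theta)$, there is a linearly solvable 0/1 problem $\cP$ with $A_m(\cP)\le\alpha$ for which, unless $\mathsf P=\mathsf{NP}$, no constant quality below $F(\alpha)$ is achievable in polynomial time for $d$-objective maximization.
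\item For each $\varepsilon\in(0,1)$, there is a linearly solvable 0/1 problem $\cP$ with $A_m(\cP)\le\theta$ for which, unless $\mathsf P=\mathsf{NP}$, quality $r^{1-\varepsilon}$ is not achievable in polynomial time for $d$-objective maximization.
\end{enumerate}
\end{theorem}
\begin{proof}
We first prove Statement~1. Let $A_m(\cP)<\alpha<\theta$, and let $\eta>0$ be rational. After adding constant objectives, we may assume that $\MAX=\{1,\dots,d\}$. Partition $\MAX$ into $m$ nonempty groups of size at most $g$. Given $z\in X$, guess powers $T_i$ of $1+\eta$ with $f_i(z)\le T_i\le(1+\eta)f_i(z)$.

Consider the auxiliary instance in which \emph{all} of $f_1,\dots,f_p$ are minimized and, for each group $\Gamma$, the function $\sum_{i\in\Gamma}f_i/T_i$ is maximized. After clearing denominators, this is an instance of $\cP$ with $m$ maximization objectives. We compute an $\alpha$-approximation set for it and consider a member $x$ that $\alpha$-approximates $z$. Then $f_j(x)\le\alpha f_j(z)$ for all $j$. For $i\in\Gamma$, subtracting these upper bounds from the lower bound on the sum gives
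\[
\frac{f_i(x)}{f_i(z)}\ge\frac{f_i(x)}{T_i}\ge\frac{|\Gamma|}{(1+\eta)\alpha}-(|\Gamma|-1)\alpha\ge\frac g{(1+\eta)\alpha}-(g-1)\alpha .
\]
The right-hand side tends to $1/F(\alpha)$ as $\eta\to0$. Since $F(\alpha)\ge\alpha$ and $F$ is continuous, Statement~1 follows.

\medskip
We prove Statements~2 and~3 together. For Statement~3, put $\alpha\coloneqq\theta$. In both cases, $1<\alpha<2$, and
\[
\kappa\coloneqq\frac g\alpha-(g-1)\alpha\in[0,1)
\]
is rational. It equals $1/F(\alpha)$ in Statement~2 and zero in Statement~3. Fix $D\ge5$, with $D>4/\varepsilon$ in Statement~3. For a formula $\varphi$ with $N$ variables, use the construction of Section~\ref{sec:white} with
\[
h=N,\qquad B=2,\qquad t=2DN^2,\qquad r=N^D .
\]
Let $q$ be the largest power of two not exceeding $r/(2d)$, and take the background $X^{d,\tau}$ with $\tau\coloneqq\lfloor\kappa q\rfloor+t^2$. Since $t^2=O(r^{4/D})=o(q)$, condition~\eqref{eq:parameters} holds for all large $N$, and $2dq\le r\le n$. Let $\cP$ consist of the resulting sets $X_\varphi$. By Proposition~\ref{prop:solvable}, $\cP$ is linearly solvable.

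To see the hardness claims, maximize the $d$ objectives $1+|x_\nu|$. Each background solution is worse than a planted one in some objective by a factor of at least $(1+q)/(1+\tau)$. This factor tends to $1/\kappa=F(\alpha)$ in Statement~2, and it is $\Omega(r^{1-4/D})$ in Statement~3. Hence, for large $N$, an approximation set of the excluded quality contains a solution outside the background if and only if $\varphi$ is satisfiable. The instance has size polynomial in $N$.

\medskip
It remains to show that $A_m(\cP)\le\alpha$. Fix a decomposition with $|\MAX|\le m$ and a small rational $\eta>0$. We compute an $(\alpha+O(\eta))$-approximation set. We may assume that $N$ is large in terms of $p$ and $\eta$, since otherwise $n$ is bounded and we can enumerate $X_\varphi$. The output contains a $(1+\eta)$-approximation set for the background, obtained from Lemma~\ref{lem:dp}. It thus suffices to show that every planted solution $z\in X_\varphi$ is either found by the following procedure or $(\alpha+O(\eta))$-approximated by a background solution.

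Guess powers of two $T_i$ with $f_i(z)\le T_i<2f_i(z)$. Consider only the elements $e$ with $a_i(e)\le T_i$ for all $i$; these include all elements of $z$. Round each $a_i(e)$ down to a value $\tilde a_i(e)$ that is zero or of the form $(\eta T_i/r)(1+\eta)^j$ with an integer $j\ge0$. Every set $x$ of at most $r$ considered elements satisfies
\begin{equation}\label{eq:round}
\tilde a_i(x)\le a_i(x)\le(1+\eta)\,\tilde a_i(x)+2\eta f_i(z).
\end{equation}
Divide the considered elements of each part into \emph{classes} on which $(\tilde a_1,\dots,\tilde a_p)$ is constant. For large $N$, each part has at most $(2+\log_{1+\eta}(r/\eta))^p\le t$ classes, and $t\ge1/\eta$. For each class $R$, apply Lemma~\ref{lem:decode} with $k=\max\{t+1,\lceil|R|/2\rceil\}$ if $k\le q$, and output the planted solutions of all listed polynomials that satisfy $\varphi$.

Suppose that $z$ is not found, and write $n_R\coloneqq|z\cap R|$. Call a class \emph{rare} if $n_R\le t$, and \emph{common} otherwise. Every common class satisfies $|R|\ge2n_R$, because otherwise $z$ would have been listed. Let $z'$ be the set of elements of $z$ in common classes. For each $i\in\MAX$, at most $g-1$ parts carry more than a $1/g$ fraction of $\tilde a_i(z')$. Since $m(g-1)<d$, some part $\nu$ carries at most a $1/g$ fraction for \emph{all} $i\in\MAX$.

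We define a solution $x$ class by class. In a rare class, $x$ agrees with $z$. From a common class $R$, it takes $\lfloor\kappa n_R\rfloor$ arbitrary elements if $R$ lies in part $\nu$, and $\lfloor\alpha n_R\rfloor$ arbitrary elements otherwise. This is possible since $\alpha n_R\le2n_R\le|R|$. Each part of $x$ has at most $2q$ elements, and $|x_\nu|\le t^2+\lfloor\kappa q\rfloor=\tau$. Hence, $x\in X^{d,\tau}$.

By construction, $\tilde a_i(x)\le\alpha\,\tilde a_i(z)$ for all $i$. Now let $i\in\MAX$. In a common class, rounding down loses less than $1\le\eta n_R$ elements. Using $\kappa\le\alpha$ and the choice of $\nu$, we obtain
\[
\tilde a_i(x)\ge\tilde a_i(z\setminus z')+\Big(\frac\kappa g+\frac{(g-1)\alpha}g-\eta\Big)\tilde a_i(z')\ge\Big(\frac1\alpha-\eta\Big)\tilde a_i(z),
\]
where the last step uses the definition of $\kappa$. By \eqref{eq:round}, the solution $x$ $(\alpha+O(\eta))$-approximates $z$, which concludes the proof.
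\end{proof}

\begin{example}
Since $F(1)=1$, approximation schemes for all decompositions with at most one maximization objective yield approximation schemes for \emph{all} decompositions. For $m=1$ and $d=2$, we have $F(\alpha)=\alpha/(2-\alpha^2)$. Thus, $A_1(\cP)\le4/3$ implies $A_2(\cP)\le6$, and the value $6$ is optimal unless $\mathsf P=\mathsf{NP}$. In contrast, $A_1(\cP)\le\sqrt2$ implies essentially nothing beyond the bound $O(r)$ that already follows from linear solvability.
\end{example}

\section{Discussion and Conclusion}

The transformation theory of \citet{HHRT} shows that the objective decomposition has no influence on how well optimal solutions of scalarizations can approximate. Our results show that it has a large influence once these solutions must be computed from an algorithm for linear optimization. For linearly solvable 0/1 problems, the worst-case quality grows like $r^0$, $r^{1/2}$, or $r^1$ according to whether none, one, or several of the $p\ge2$ objectives are maximized. Solvable subproblems with an a priori guarantee exist for every decomposition. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time method improves the exponent of this guarantee on the whole class, whether or not it is based on scalarizations.

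These are statements about general methods. The hard problems are built from codes, and particular problems may admit far better guarantees. The algorithm of Section~\ref{sec:alg} needs exact optimization with weights of both signs, so it does not apply to problems such as shortest paths in general digraphs.

Two questions remain. First, the oracle bounds are tight in both $r$ and $n$, but the computational hardness is tight only in $r$, because the code needs a ground set much larger than its solutions. We do not know whether quality $n^{1/2-\varepsilon}$ is $\mathsf{NP}$-hard for one minimization and one maximization objective. Second, Statement~1 of Theorem~\ref{thm:transfer} uses $d$ additional minimization objectives. It would be interesting to find the transfer function when fewer of them are available.

\appendix
\section{Proof of the Decoding Lemma}\label{app}

The argument follows \citet{PV} and \citet{GUV}.

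\begin{proof}[Proof of Lemma~\ref{lem:decode}]
Consider polynomials $H\in\F_q[Y,Z_0,\dots,Z_{D-1}]$ of degree less than $\lceil k/2\rceil$ in $Y$ and less than $h$ in each $Z_j$. By \eqref{eq:parameters}, they have $\lceil k/2\rceil h^D>Bk\ge|R|$ coefficients. Hence, solving a linear system with at most $|U|$ unknowns yields such a polynomial $H\ne0$ that vanishes on $R$.

Let $|c(P)\cap R|\ge k$. The univariate polynomial $H(Y,P_0(Y),\dots,P_{D-1}(Y))$ then has at least $k$ distinct roots. Its degree is less than $k/2+DhN=k/2+t/2<k$, so it is the zero polynomial. This identity is preserved when we divide $H$ by the largest power of $G(Y)$ that divides it. We may thus assume that $H$ is nonzero modulo $G$.

Over the field $K\coloneqq\F_q[Y]/(G)$, define
\[
H^*(Z)\coloneqq H\big(Y,Z,Z^h,\dots,Z^{h^{D-1}}\big)\in K[Z].
\]
Distinct monomials in $Z_0,\dots,Z_{D-1}$ with exponents below $h$ become distinct powers of $Z$. Therefore, $H^*$ is nonzero and has degree less than $h^D\le|U|$. Since $P_j\equiv P^{h^j}\pmod G$, the polynomial $P$, viewed as an element of $K$, is a root of $H^*$. In characteristic two, all roots can be found deterministically in time polynomial in $\deg H^*$ and $\log|K|=N\log q$ \citep{Ber}. We test each root and list those with $|c(P)\cap R|\ge k$.
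\end{proof}

\end{document}
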